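# Beyond Average Consensus: Tight Worst-Agent Gaps for Local Multi-Federations with Random Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed-motive games, the Local Multi-Federation (LMF) framework lets agents average their policy parameters in small groups while each follows its own egoistic gradient. Its guarantee is egalitarian in form, because every agent approaches the mean policy. However, it has been unclear how close the farthest agent can be kept when the federations are formed as well as possible. This paper answers that question up to an absolute additive constant. We consider $N$ agents and federations of size at most $k$. A fresh uniformly random set of $N_p\ge\max\{k,N/2\}$ agents participates at each step, and gradients are adversarial within distance $\sigma$ of their mean. We measure the long-run expected gap of the farthest agent in units of $\sigma$ times the learning rate. With $\Lambda=\ln(N/\max\{1,N-N_p\})$, the optimal gap is $\ln N/\Lambda+\log_k\Lambda\pm\mathcal O(1)$ when federations are formed from local information and shared randomness. It is $\ln N/\Lambda\pm\mathcal O(1)$ when a coordinator sees all parameters. Under full participation, the optimal gaps of deterministic local, randomized local and coordinated formation are $\log_kN$, $\log_k\ln N$ and $1$, each up to an additive constant.

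## Introduction

Autonomy, privacy and fairness pull a federation of self-interested learners in different directions. Consider a fleet of vehicles that share driving policies in small groups. Some vehicles are offline at any moment, and none wishes to disclose its policy to a central party. Yet one vehicle whose policy has drifted away can disrupt an intersection, even when the fleet agrees well on average.

Dong et al. (2025) proposed the LMF framework for such settings. Their Theorem 2 bounds the squared distance between every participant and the mean parameter by $\mathcal O(1/T^\beta+\bar\epsilon^T)$, for learning rates $\alpha_t=\alpha_0/t^\beta$. The dependence on time in such bounds is well understood, since the distance itself is of order $\alpha_T$ (see, e.g., Zeng and Yin 2018). The remaining question is the factor in front of $\alpha_T$. Known sparse topologies, combined with the standard analysis, make this factor $\mathcal O(\log N)$.

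This leaves the limits of the framework undetermined: *how small can the gap of the farthest agent be made, and how much of it is due to absent agents and how much to local information?*

In this paper, we prove lower bounds for every way of forming federations under the parameter-exchange update of LMF, and we give rules that match them. Absence is modeled as random downtime of at most half of the agents. Table 1 lists the results.

| Formation rule | $N_p=N$ | $\max\{k,N/2\}\le N_p\le N$ |
|---|---|---|
| Local, deterministic | $\log_kN$ | not determined in general |
| Local, randomized | $\log_k\ln N$ | $\ln N/\Lambda+\log_k\Lambda$ |
| Coordinated | $1$ | $\ln N/\Lambda$ |

Table 1: The optimal normalized gap $\Gamma$ of Eq. (2), up to absolute additive constants, under Assumptions 1–3.

The paper makes three contributions:

- We determine the optimal gap of locally formed federations for all $N$, $N_p$ and $k$ in the stated range and in every dimension. Memoryless random regrouping is optimal up to an additive constant, even among self-organizing rules with unlimited memory and message length.
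- Under full participation, we show that every deterministic local rule has a gap of at least $\log_kN-2$, while random regrouping achieves $\log_k\ln N+17$. For fixed $k$ this improves the logarithmic guarantee exponentially.
- We separate the two costs. A coordinator removes the term $\log_k\Lambda$ using only pairs, while no rule removes the term $\ln N/\Lambda$.

## Related Work

**Consensus Bounds.** Nedić et al. (2009) determined the order of the averaging time for the worst sequence of doubly stochastic matrices with bounded connectivity intervals. Duchi, Agarwal, and Wainwright (2012) bound the deviation of every agent through the spectral gap, at the cost of a factor logarithmic in $N$. We study the best sequence of matrices and determine when this factor is necessary.

**Topology Design.** De Bruijn graphs (Delvenne, Carli, and Zampieri 2009), one-peer exponential graphs (Ying et al. 2021) and Base-$(k+1)$ graphs (Takezawa et al. 2023) average in logarithmically many steps. Moshpit SGD (Ryabinin et al. 2021) averages in changing groups. EquiTopo (Song et al. 2022) attains a mean-square contraction rate independent of $N$ with one random peer per step. Passing from such a rate to the farthest agent in the standard way gives $\mathcal O(\log N)$.

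**Load Balancing.** Berenbrink et al. (2023) study averaging over matchings with randomly arriving load. With $N$ arrivals per round, their bound for random matchings on the complete graph is $\mathcal O(\log N)$. Mavronicolas and Sauerwald (2010) obtain discrepancy $\log_2\log_2N+\Theta(1)$ for a fixed network with random rounding. Friedrich, Sauerwald, and Vilenchik (2010) show that a logarithmic term returns when the rounding is partly adversarial. Our lower bound uses an idea from this literature: among many disjoint sets of ancestors, one receives only favorable signs. Our upper bound uses a hyperbolic cosine potential (Peres, Talwar, and Wieder 2015). It also uses the observation of Jaber, Kumar, and Zuckerman (2025), made for linear hashing, that merging with a uniformly random partner at most squares an exponential potential in expectation.

However, to our knowledge none of these works gives a sublogarithmic worst-agent bound for groups of constant size under persistent adversarial inputs. Nor do they optimize this gap over formation rules or determine its sharp dependence on participation.

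## Preliminary

### Problem Formulation

The system consists of the following elements:

- $\mathcal N$ is a set of $N\ge2$ agents with parameters $\theta_{i,t}\in\mathbb R^d$ and $\theta_{i,1}=0$.
- $\mathcal P_t\subseteq\mathcal N$ is the set of participants at step $t$.
- $\xi_t$ is a public random seed. The seeds are identically distributed.
- $C_t=[c_t(i,j)]$ is the weight matrix of the federations at step $t$.
- $g_{i,t}$ is the egoistic gradient of agent $i$. It may change over time, for example because other agents learn.
- $\alpha_t=\alpha_0/t^\beta$ is the learning rate, with $\alpha_0>0$ and $\beta\in[0,1)$.

The parameter-exchange update of LMF (Dong et al. 2025, Eq. (13)) is

$$\theta_{i,t+1}=\sum_{j}c_t(i,j)\,\theta_{j,t}+\alpha_tg_{i,t}. \tag{1}$$

A bar denotes the mean over all agents. The **worst-agent gap** is $\Delta_T=\max_i\|\theta_{i,T}-\bar\theta_T\|$, in the Euclidean norm.

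### Formation Rules

A **formation rule** selects $C_t$ from the participant sets, seeds and gradients of steps $1,\dots,t$. It is **deterministic** if it ignores the seeds. It is a **schedule** if it ignores the gradients.

A rule is **local** if it can be run as follows. Each agent has an unlimited memory that contains its parameter. At step $t$:

1. Every agent $i$ appends $(\mathcal P_t,\xi_t,g_{i,t})$ to its memory.
2. Based on its memory, agent $i$ selects a set $S_{i,t}\ni i$ and copies the memories that these agents hold after item 1.
3. Based on what it now holds, agent $i$ selects its row of $C_t$, supported on $S_{i,t}$.

No agent reads, or is read by, more than $k$ agents in one step, itself included. This class allows federations to self-organize using everything their members have learned.

## Locally Formed Federations

This section shows that a very simple rule is optimal among local rules, up to an additive constant. We call a rule **uniform** if it has three properties:

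- $C_t$ is a doubly stochastic matrix given by a fixed function of $(\mathcal P_t,\xi_t)$.
- Each participant gives weight $1/k$ to itself and to each of $k-1$ partners.
- For every $i$, conditional on $i\in\mathcal P_t$, the partners of $i$ form a uniformly random $(k-1)$-subset of $\mathcal N\setminus\{i\}$.

The partners of different agents may be arbitrarily correlated. Algorithm 1 is a uniform rule. When $k$ divides $N_p$, so is a random partition of the participants into federations of size $k$.

> **Algorithm 1: Random Ring Federations (step $t$)**
> 1. Use $\xi_t$ to arrange $\mathcal P_t$ in a uniformly random cyclic order.
> 2. Each participant gives weight $1/k$ to itself and to each of its next $k-1$ successors.
> 3. Each absent agent gives weight $1$ to itself.
> 4. All agents update by Eq. (1).

### Theoretical Analysis

We first state the assumptions on weights, participation and gradients.

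**Assumption 1** (Weights Rule)**.** *Each $C_t$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $\epsilon\in(0,1/2]$. We set $k=\lfloor1/\epsilon\rfloor$.*

**Assumption 2** (Random Participation)**.** *$\mathcal P_t$ is a uniformly random set of size $N_p$, where $\max\{k,N/2\}\le N_p\le N$. The set $\mathcal P_t$ and the seed $\xi_t$ are independent of each other and of all earlier steps. If $i\notin\mathcal P_t$, then $c_t(i,i)=1$.*

**Assumption 3** (Bounded Diversity)**.** *$\|g_{i,t}-\bar g_t\|\le\sigma$ for all $i$ and $t$. Subject to this, the gradients may depend arbitrarily on the past and on $(\mathcal P_t,\xi_t)$.*

Assumption 1 is Assumption 5 of Dong et al. (2025). It allows at most $k$ nonzero entries in each row and column, so every schedule is local. Their gradient bound $C_L$ implies Assumption 3 with $\sigma=2C_L$. Their Theorem 2 has a fixed participating set, which is our case $N_p=N$. Our lower bounds need no connectivity assumption.

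The **normalized gap** of a rule is

$$\Gamma=\limsup_{T\to\infty}\ \sup_{g}\ \frac{\mathbb E[\Delta_T]}{\sigma\alpha_T}, \tag{2}$$

where the supremum is over gradients satisfying Assumption 3. Participation enters through

$$\Lambda=\ln\frac{N}{\max\{1,N-N_p\}}\in[\ln2,\ln N]. \tag{3}$$

In the theorems, $\mathcal O(1)$ is an absolute constant, independent of $N$, $N_p$, $k$, $d$ and $\beta$.

**Theorem 1.** *Under Assumptions 1, 2 and 3:*

*(a) Every local rule has $\Gamma\ge\dfrac{\ln N}{\Lambda}+\log_k\Lambda-14$.*

*(b) Every uniform rule has $\Gamma\le\dfrac{\ln N}{\Lambda}+\log_k\Lambda+\mathcal O(1)$. If $N_p=N$, it has $\Gamma\le\log_k\ln N+17$.*

Appendix 1 proves (a), and Appendices 2 and 3 prove (b). The two terms have a direct meaning. Some agent has been absent for about $\ln N/\Lambda$ steps. For about $\log_k\Lambda$ steps before that, everyone who influenced it had the same gradient as it did. Local information cannot distinguish this situation from unanimity, so memory and self-organization do not help.

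When $N_p=N$, the graph of Algorithm 1 is strongly connected at every step. It therefore satisfies the bounded-interval assumption of Dong et al. (2025) with $B=1$.

**Theorem 2.** *Under Assumptions 1, 2 and 3 with $N_p=N$:*

*(a) Every deterministic local rule has $\Gamma\ge\log_kN-2$.*

*(b) Some deterministic schedule has $\Gamma\le\log_kN+3$. The union of its graphs over any $\lceil\log_kN\rceil$ consecutive steps is strongly connected.*

The proofs are in Appendices 1 and 4. Hence randomness is necessary for the doubly logarithmic gap of Theorem 1.

## Coordinated Federations

This section removes the restriction to local information. A coordinator sees all parameters and chooses the federations, while the agents still update by Eq. (1). Algorithm 2 pairs agents that are far from the mean with agents that are near it.

> **Algorithm 2: Far–Near Federations (step $t$)**
> 1. Sort $\mathcal P_t$ by $\|\theta_{i,t}-\bar\theta_t\|$, breaking ties by index.
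> 2. Let $F$ be the $\lfloor N_p/2\rfloor$ farthest participants and $G$ the $\lfloor N_p/2\rfloor$ nearest.
> 3. Draw a uniformly random perfect matching between $F$ and $G$.
> 4. Matched agents use weights $(1/2,1/2)$. Every other agent gives weight $1$ to itself.
> 5. All agents update by Eq. (1).

### Theoretical Analysis

**Theorem 3.** *Under Assumptions 1, 2 and 3:*

*(a) Every formation rule has $\Gamma\ge\max\{1,\ \ln N/\Lambda-8\}$.*

*(b) Algorithm 2 has $\Gamma\le\ln N/\Lambda+\mathcal O(1)$ for $N\ge32$. Algorithm 1 satisfies this bound for $N<32$.*

The proofs are in Appendices 1 and 5. Together, Theorems 1 and 3 identify $\ln N/\Lambda$ as the price of absence and $\log_k\Lambda$ as the price of local information.

## Examples

We apply the theorems to three questions: (1) Do the lower bounds persist in a fixed game? (2) How much absence can be tolerated? (3) Can absence ever help?

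**A Fixed Game.** The gradients in our sharp lower bounds switch on shortly before time $T$. For schedules, this feature affects the bounds by at most a factor of two. Consider the linear public goods game

$$\mathcal J_i^{\rm ego}(\theta)=\sigma s_i\theta_i+b\sum_{j\ne i}\theta_j,\qquad s_i\in\{-1,0,1\},\quad\sum_is_i=0, \tag{4}$$

where $b>0$ and $s_i$ records whether agent $i$ gains from its own contribution.

**Corollary 1.** *Fix a schedule satisfying Assumptions 1 and 2. Let $L$ be any lower bound from part (a) of Theorems 1–3 that applies to it. Then some game of the form (4) has $\limsup_T\mathbb E[\Delta_T]/(\sigma\alpha_T)\ge L/2$.*

The proof is in Appendix 1.

**Tolerable Absence.** Let $k=2$ and $N_p=N$. Averaging each agent $i$ with agent $i+u\bmod N$, for one uniformly random $u\ne0$, is a uniform rule. It is the equal-weight version of one-peer directed EquiTopo with all shifts allowed. Its gap is therefore $\log_2\ln N\pm\mathcal O(1)$, whereas the one-peer exponential graph has a gap of at least $\log_2N-2$.

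For fixed $k$, a gap of order $\log\log N$ remains achievable exactly when $\Lambda=\Omega(\log N/\log\log N)$. If a fixed fraction $q\in(0,1/2]$ is absent, the optimal gap is $(1+o(1))\ln N/\ln(1/q)$. Neither larger federations nor a coordinator changes this leading term.

**One Absent Agent.** A single random absence can greatly improve what deterministic rules achieve.

**Corollary 2.** *Let $k=2$, let $N\ge3$ be odd, and let Assumptions 1–3 hold. With $N_p=N$, every deterministic local rule has $\Gamma\ge\log_2N-2$. With $N_p=N-1$, some deterministic local rule has $\Gamma\le\log_2\ln N+\mathcal O(1)$.*

*Proof.* The first claim is Theorem 2(a). For the second, let $z$ be the absent agent and pair each $i\ne z$ with $2z-i\bmod N$, as in a round-robin tournament. Conditional on $z\ne i$, this partner is uniform on $\mathcal N\setminus\{i\}$. Theorem 1(b) applies with $\Lambda=\ln N$. ∎

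## Conclusion

For parameter exchange in LMF with random participation of at least half of the agents, we have determined the best achievable worst-agent gap up to an additive constant. It consists of a cost of absence, which every rule pays, and a cost of local information, which a coordinator avoids.

The results concern the expected parameter gap at a given late time. They do not bound welfare, and the additive constants are not optimized. Future work could treat strategic absence, participation below one half, and the optimal deterministic rule for general $N_p$.

## Appendix

Throughout, $q=1-N_p/N$ and $\ell=\ln N/\Lambda\ge1$. We have $q\le e^{-\Lambda}\le1/2$, and $q=e^{-\Lambda}$ unless $q=0$. We use the convention $0^0=1$.

### 1. Lower Bounds

It suffices to use one coordinate. A *shock* of length $n$ with signs $s\in\{-1,0,1\}^N$ is the gradient sequence with $g_{i,t}=0$ for $t<T-n$ and $g_{i,t}=\sigma s_i$ for $t\ge T-n$.

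We call $s$ *balanced* if it has $\lfloor N/2\rfloor$ entries equal to $1$ and as many equal to $-1$. A balanced shock satisfies Assumption 3 and keeps $\bar\theta_t=0$. The shock with $s=\mathbf 1$ also satisfies Assumption 3. We call it the *reference run*.

**Lemma 1.** *Fix a local rule, all participant sets and all seeds. For $0\le h\le n$ there are sets $U_i^h\ni i$, not depending on $s$, with the following properties.*

*(a) Each $U_i^h$ has at most $k^h$ elements, and each agent belongs to $U_i^h$ for at most $k^h$ indices $i$.*

*(b) If $s=1$ on $U_i^h$, then $\theta_{i,T-n+h}=\sigma\sum_{t=T-n}^{T-n+h-1}\alpha_t$.*

*Proof.* Put $U_i^0=\{i\}$ and $U_i^{h+1}=\bigcup_{j\in S_{i,T-n+h}}U_j^h$, where the sets $S_{i,t}$ are those of the reference run. Part (a) follows by induction from the two reading limits.

We claim that if $s=1$ on $U_i^h$, then the memory of $i$ at the start of step $T-n+h$ equals its memory in the reference run. This holds for $h=0$. Suppose that $s=1$ on $U_i^{h+1}$. By induction, every $j\in S_{i,T-n+h}$, including $i$, has its reference memory and appends its reference gradient. So $i$ selects the same set, copies the same memories and selects the same weights as in the reference run. This proves the claim.

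In the reference run, all parameters equal the value in (b). ∎

**Proof of Theorem 2(a).** Take $n=\lfloor\log_k(N/2)\rfloor$ and fix an agent $i$. The set $U_i^n$ is not random and has at most $\lfloor N/2\rfloor$ elements. Choose a balanced $s$ that equals $1$ on it. Then $\Delta_T\ge n\sigma\alpha_T$, and $n\ge\log_kN-2$. ∎

For the other bounds we use Chebyshev's inequality. Let $X$ be a sum of pairwise nonpositively correlated indicators, with mean $\mu>0$. Then $\operatorname{Var}X\le\mu$, so

$$\Pr[X=0]\le1/\mu,\qquad\Pr[X<\mu/2]\le4/\mu. \tag{5}$$

The events that different agents are absent throughout a given set of steps are pairwise nonpositively correlated.

**Proof of Theorem 3(a).** A balanced shock of length $1$ gives $\Gamma\ge1$.

Let $m=\lfloor\ell\rfloor-1$, so that $Nq^m\ge e^\Lambda$. Let $h\ge0$ and $n=m+h$. Apply a shock of length $n$ whose signs are uniformly random among balanced vectors, independently of all participant sets and seeds.

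Let $a\in\{0,\dots,m\}$ be the largest number such that some agent with $s_i=1$ is absent in all of the steps $T-a,\dots,T-1$. By (5) and $\lfloor N/2\rfloor\ge N/3$,

$$\mathbb E[m-a]=\sum_{j=1}^m\Pr[a<j]\le\sum_{j=1}^m\frac{3}{Nq^j}\le\frac{6}{Nq^m}\le3. \tag{6}$$

At time $T-a$, every parameter is at least $-(n-a)\sigma\alpha_{T-n}$. The absent agent then gains at least $a\sigma\alpha_T$. Since $\alpha_{T-n}/\alpha_T\to1$,

$$\frac{\Delta_T}{\sigma\alpha_T}\ge n-2h-2(m-a)-o(1), \tag{7}$$

where the $o(1)$ term is deterministic and vanishes as $T\to\infty$. Taking $h=0$ gives $\Gamma\ge m-6\ge\ell-8$. ∎

**Proof of Theorem 1(a).** If $\Lambda<4$, then $\log_k\Lambda<2$ and Theorem 3(a) suffices. Otherwise use the same shock with $h=\lfloor\log_k(\Lambda/4)\rfloor$. Put $K=k^h$, so that $h\le K\le\Lambda/4$.

Let $A$ be the set of agents absent in all of the last $m$ steps. Let $E$ be the event that $s=1$ on $U_i^h$ for some $i\in A$. On $E$, this agent gains $\sigma\alpha_t$ in each of the first $h$ steps by Lemma 1, and in each of the last $m$ steps because it is absent. Hence $\Delta_T\ge n\sigma\alpha_T$ on $E$.

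By (5), $|A|\ge e^\Lambda/2$ except with probability at most $4e^{-\Lambda}$. Condition on participant sets and seeds for which this holds. Each $U_i^h$ meets at most $K^2$ of the sets $U_j^h$, itself included. A greedy choice therefore gives at least $e^\Lambda/(2K^2)$ agents of $A$ whose sets are pairwise disjoint.

For a set $U$ with $|U|\le K$,

$$\Pr[s=1\text{ on }U]=\prod_{l=0}^{|U|-1}\frac{\lfloor N/2\rfloor-l}{N-l}\ge3^{-K},$$

because $4l+3\le\Lambda\le N$. The factors decrease in $l$, so these events are nonpositively correlated for disjoint sets. Using (5) and $K^23^K\le e^{2K}\le e^{\Lambda/2}$, we obtain

$$\Pr[E^c]\le4e^{-\Lambda}+2K^23^Ke^{-\Lambda}\le6e^{-\Lambda/2}.$$

Thus $2h\Pr[E^c]\le3\Lambda e^{-\Lambda/2}<3$. Applying (7) on $E^c$ and then (6) gives

$$\Gamma\ge m+h-9\ge(\ell-2)+(\log_k\Lambda-3)-9.\qquad∎$$

**Proof of Corollary 1.** Let $\theta^s$ be the run in game (4), and let $\Delta^s$ be its gap. A schedule uses the same matrices for all gradients. By linearity, the shock with balanced signs $s$ produces the vector

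$$\theta^s_T-C_{T-1}\cdots C_{T-n}\,\theta^s_{T-n}.$$

All means are zero and the matrix product is stochastic, so the gap of the shock is at most $\Delta^s_T+\Delta^s_{T-n}$. By the proofs above, for each large $T$ some balanced $s$ satisfies $\mathbb E\Delta^s_T+\mathbb E\Delta^s_{T-n}\ge(L-o(1))\sigma\alpha_T$. One vector $s$ works for infinitely many $T$, and $\alpha_{T-n}/\alpha_T\to1$. ∎

### 2. Tools for the Upper Bounds

Fix a uniform rule or Algorithm 2. In both cases $C_t$ is a fixed function of $\mathcal P_t$, $\xi_t$ and the centered parameters. It is unchanged when those parameters are multiplied by a positive number.

A *unit process* is a sequence $x_{t+1}=C_tx_t+u_t$, $t\ge0$, in which $C_t$ is obtained by applying the rule to $x_t$. We require $\sum_ix_{i,0}=0$, $\sum_iu_{i,t}=0$ and $\|u_{i,t}\|\le1$. The input $u_t$ may depend on everything up to and including step $t$. Put $r_{i,t}=\|x_{i,t}\|$ and $R_t=\max_ir_{i,t}$. Let $\mathbb E_t$ denote expectation given everything before step $t$.

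For a nonnegative quantity $X_t$, define

$$[X]=\sup_{\rho>0}\ \limsup_{t\to\infty}\ \sup\ \mathbb E X_t,$$

where the inner supremum is over unit processes with $R_0\le\rho$. Each quantity used below is bounded by a function of $R_0+t$. Therefore

$$\mathbb EX_{t+1}\le\kappa\,\mathbb EX_t+\mathbb EX'_t\ \text{ with }0\le\kappa<1\quad\Longrightarrow\quad[X]\le\frac{[X']}{1-\kappa}. \tag{8}$$

The first lemma removes the learning rate.

**Lemma 2.** *For every $\eta>0$, we have $\Gamma\le\eta^{-1}\ln[e^{\eta R}]$.*

*Proof.* Assume that the right side, denoted $L$, is finite. Put $x_{i,t}=(\theta_{i,t}-\bar\theta_t)/(\sigma\alpha_t)$ and $\tau_t=\alpha_t/\alpha_{t+1}\in[1,1+1/t]$. Then $x_{t+1}=C_tx_t+u_t$ with

$$u_{i,t}=\tau_t\,\frac{g_{i,t}-\bar g_t}{\sigma}+(\tau_t-1)(C_tx_t)_i.$$

These inputs sum to zero and satisfy $\|u_{i,t}\|\le1+(1+R_t)/t$. Also $R_t\le\sum_{s<t}\alpha_s/\alpha_t\le t/(1-\beta)$. So $x$ divided by $2+1/(1-\beta)$ is a unit process. It follows that $V=\sup_t\sup_g\mathbb ER_t^2$ is finite.

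Fix $\delta>0$ and $t_0$. Let $E$ be the event that $1+R_t>\delta t$ for some $t\ge t_0$. By Markov's inequality,

$$\Pr[E]\le p(t_0):=\sum_{t\ge t_0}\frac{2(1+V)}{\delta^2t^2}.$$

Let $\tilde x$ follow $x$ from time $t_0$ until the first such $t$, and afterwards run the rule with zero input. Then $\tilde x/(1+\delta)$ is a unit process with initial radius at most $t_0/(1-\beta)$. Outside $E$ we have $\tilde x=x$. The inequalities of Jensen and Cauchy–Schwarz give

$$\Gamma\le(1+\delta)L+\sqrt{Vp(t_0)}.$$

Let $t_0\to\infty$ and then $\delta\to0$. ∎

From now on $\eta=1/64$, unless stated otherwise. For $\lambda>0$ define

$$Y_t(\lambda)=\Big(\frac1N\sum_{i\in\mathcal N}e^{\lambda r_{i,t}}\Big)^{\eta/\lambda},\qquad W_t(\lambda)=\Big(\frac1N\sum_{i\in\mathcal P_t}e^{\lambda\|(C_tx_t)_i\|}\Big)^{\eta/\lambda}.$$

Both are nondecreasing in $\lambda$, by the power mean inequality. For $\lambda\ge\eta$, the map $z\mapsto z^{\eta/\lambda}$ is concave and subadditive. The next lemma accounts for absences.

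**Lemma 3.** *(a) For $\lambda\ge\eta$,*

$$\mathbb EY_{t+1}(\lambda)\le e^\eta q^{\eta/\lambda}\,\mathbb EY_t(\lambda)+e^\eta\,\mathbb EW_t(\lambda).$$

*(b) $[e^{\eta R}]\le\mathcal O(1)\cdot e^{\eta\ell}\,[W(3\Lambda/2)]$.*

*Proof.* (a) We have $r_{i,t+1}\le\|(C_tx_t)_i\|+1$, and $(C_tx_t)_i=x_{i,t}$ for absent agents. By subadditivity,

$$Y_{t+1}(\lambda)\le e^\eta\Big(\frac1N\sum_{i\notin\mathcal P_t}e^{\lambda r_{i,t}}\Big)^{\eta/\lambda}+e^\eta W_t(\lambda).$$

Each agent is absent with probability $q$, so Jensen's inequality gives (a).

(b) Fix $T$. For $0\le a<T$, let $A_a$ be the set of agents whose last participation before time $T$ was at step $t=T-1-a$. These agents satisfy $r_{i,T}\le\|(C_tx_t)_i\|+a+1$. Given everything up to and including step $t$, each participant of that step belongs to $A_a$ with probability $q^a\le e^{-\Lambda a}$.

Bound the maximum by a sum, apply Jensen's inequality and use $N=e^{\Lambda\ell}$. For every $\lambda\ge\eta$, with an empty maximum read as zero,

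$$\mathbb E\max_{i\in A_a}e^{\eta r_{i,T}}\le e^{\eta(a+1)}\big(Ne^{-\Lambda a}\big)^{\eta/\lambda}\,\mathbb EW_t(\lambda)=e^{\eta(\ell+1)}\,e^{\eta(a-\ell)(1-\Lambda/\lambda)}\,\mathbb EW_t(\lambda).$$

Choose $\lambda=3\Lambda/2$ when $a\le\ell$, and $\lambda=3\Lambda/4$ when $a>\ell$. In both cases the middle factor is $e^{-\eta|a-\ell|/3}$. The probability that some agent has never participated is at most $N2^{-T}$. Hence, when $R_0\le\rho$,

$$\mathbb Ee^{\eta R_T}\le e^{\eta(\ell+1)}\sum_{a<T}e^{-\eta|a-\ell|/3}\,\mathbb EW_{T-1-a}(3\Lambda/2)+N2^{-T}e^{\eta(\rho+T)}.$$

The last term tends to zero, and the weights $e^{-\eta|a-\ell|/3}$ sum to $\mathcal O(1)$. If $[W(3\Lambda/2)]$ is finite, the expectations on the right are uniformly bounded for fixed $\rho$. We may then take the limit superior term by term. ∎

### 3. Proof of Theorem 1(b)

We use Theorem 4 of Hoeffding (1963). For a finite population of real numbers and a continuous convex function $f$, the expectation of $f$ of a sample sum without replacement is at most the corresponding expectation with replacement.

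The next lemma contracts all even moments by the same factor, in every dimension.

**Lemma 4.** *Let $x_1,\dots,x_N\in\mathbb R^d$ sum to zero. Let $M$ be the mean of a uniformly random $k$-subset, where $2\le k\le N$. For every even $p\ge2$,*

$$\mathbb E\|M\|^p\le\frac34\cdot\frac1N\sum_i\|x_i\|^p.$$

*Proof.* For a standard Gaussian vector $\zeta$, we have $\|z\|^p=\mathbb E\langle z,\zeta\rangle^p/\mathbb E\zeta_1^p$. So we may assume $d=1$. By Hoeffding's theorem we may sample with replacement. A mean of $k$ samples is the average of the means of its pairs, so by convexity we may assume $k=2$.

Let $X$ and $X'$ be the two independent samples, and put $\mu_j=\mathbb EX^j$. The case $X=0$ is trivial, so normalize $\mu_p=1$. Since $\mathbb EX=0$, the positive and negative parts satisfy $\mathbb EX_\pm=\mathbb E|X|/2\le1/2$. For $1\le j\le p-1$, Hölder's inequality gives

$$\mathbb EX_\pm^j\le(\mathbb EX_\pm)^{\frac{p-j}{p-1}}(\mathbb EX_\pm^p)^{\frac{j-1}{p-1}}\le2^{-\frac{p-j}{p-1}}.$$

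For odd $j$, we have $|\mu_j|\le\max\{\mathbb EX_+^j,\mathbb EX_-^j\}$, so $|\mu_j\mu_{p-j}|\le2^{-p/(p-1)}\le1/2$. For even $j$, we have $\mu_j\mu_{p-j}\le1$. The even and the odd binomial coefficients each sum to $2^{p-1}$. Therefore

$$\mathbb E\Big(\frac{X+X'}2\Big)^p=2^{-p}\sum_{j=0}^p\binom pj\mu_j\mu_{p-j}\le\frac12+\frac14.\qquad∎$$

Under a uniform rule, a uniformly random agent, conditioned on participating, averages a uniformly random $k$-subset of $\mathcal N$. We use this fact in the next two steps.

**Step 1: a small exponent.** Let $H_t=\frac1N\sum_i\cosh(\eta r_{i,t})$. Apply Lemma 4 to each term of the power series. Averaging multiplies $H_t-1$ in expectation by at most $q+\frac34(1-q)\le\frac78$. Also $\cosh(\eta(r+1))\le e^\eta\cosh(\eta r)$ and $e^\eta\le16/15$. Hence

$$\mathbb EH_{t+1}\le\tfrac{14}{15}\,\mathbb EH_t+\tfrac2{15}.$$

By (8), $[H]\le2$, and so

$$[Y(\eta)]\le4. \tag{9}$$

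**Step 2: raising the exponent.** The norm of a mean is at most the mean of the norms. Hoeffding's theorem, applied to the numbers $r_{i,t}$, gives

$$\mathbb E_t\,\frac1N\sum_{i\in\mathcal P_t}e^{\lambda\|(C_tx_t)_i\|}\le\Big(\frac1N\sum_ie^{\lambda r_{i,t}/k}\Big)^k.$$

By Jensen's inequality,

$$\mathbb E_tW_t(\lambda)\le Y_t(\lambda/k)\qquad\text{for }\lambda\ge\eta. \tag{10}$$

Let $\lambda_j=\frac34\Lambda k^{-j}$, and let $h=\lceil\log_k(48\Lambda)\rceil$ be the first index with $\lambda_h\le\eta$. For $j<h$,

$$e^\eta q^{\eta/\lambda_j}\le e^{-\eta(4k^j/3-1)}\le e^{-\eta2^j/3}.$$

Lemma 3(a), (8) and (10) now give

$$[Y(\lambda_j)]\le\frac{e^\eta}{1-e^{-\eta2^j/3}}\,[Y(\lambda_{j+1})].$$

The product $\prod_{j\ge0}(1-e^{-\eta2^j/3})^{-1}$ converges to an absolute constant. By (9), $[Y(\lambda_h)]\le4$, so $[Y(\lambda_0)]\le\mathcal O(1)\,e^{\eta h}$.

**Step 3: the maximum.** Since $k\ge2$, inequality (10) gives $[W(3\Lambda/2)]\le[Y(\lambda_0)]$. Lemma 3(b) yields $[e^{\eta R}]\le\mathcal O(1)\,e^{\eta(\ell+h)}$. As $h\le\log_k\Lambda+7$, Lemma 2 proves the first claim.

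**Full participation.** Let $q=0$ and use $\eta=1/8$, for which $e^\eta\le8/7$. Step 1 becomes $\mathbb EH_{t+1}\le\frac67\mathbb EH_t+\frac27$, so (9) still holds. Lemma 3(a) and (10) do not depend on the value of $\eta$. They give $[Y(\lambda)]\le e^\eta[Y(\lambda/k)]$ for all $\lambda\ge\eta$.

With $h=\lceil\log_k(8\ln N)\rceil$ we get $[Y(\ln N)]\le4e^{\eta h}$. Finally, $e^{\eta R_t}\le N^{\eta/\ln N}Y_t(\ln N)=e^\eta Y_t(\ln N)$. Lemma 2 gives

$$\Gamma\le h+1+8\ln4\le\log_k\ln N+17.\qquad∎$$

### 4. Proof of Theorem 2(b)

We relabel a de Bruijn matrix at each step so that its diagonal becomes positive.

Identify $\mathcal N$ with $\mathbb Z_N$. Let $D(i,j)=1/k$ if $j\equiv ki+r$ for some $r\in\{0,\dots,k-1\}$, and let $D(i,j)=0$ otherwise. The integers $ki+r$ cover each residue exactly $k$ times. So $kD$ is a $0/1$ matrix with $k$ ones in each row and column. By Hall's theorem, $D\ge\Pi/k$ entrywise for some permutation matrix $\Pi$.

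Put $C_t=\Pi^{-(t+1)}D\,\Pi^t$. This matrix is doubly stochastic, its nonzero entries equal $1/k\ge\epsilon$, and $C_t\ge I/k$. Moreover,

$$C_{t+m-1}\cdots C_t=\Pi^{-(t+m)}D^m\Pi^t.$$

Row $i$ of $D^m$ is the distribution of $k^mi+r\bmod N$, where $r$ is uniform on $\{0,\dots,k^m-1\}$. It is positive once $k^m\ge N$, which proves the connectivity claim.

Each entry of $D^m$ is within $k^{-m}$ of $1/N$. Hence a product of $m$ consecutive matrices maps vectors with zero sum and norms at most $\sigma$ to vectors with norms at most $\sigma\min\{1,Nk^{-m}\}$. Unrolling Eq. (1) gives

$$\frac{\Delta_T}{\sigma\alpha_T}\le\sum_{m=0}^{T-2}\frac{\alpha_{T-1-m}}{\alpha_T}\min\{1,Nk^{-m}\}.$$

The ratio of learning rates is at most $m+2$ and tends to $1$ for each $m$. By dominated convergence, $\Gamma\le\lceil\log_kN\rceil+2\le\log_kN+3$. ∎

### 5. Proof of Theorem 3(b)

If $N<32$, then $\log_k\Lambda<2$ and Theorem 1(b) suffices. Let $N\ge32$ and consider a unit process for Algorithm 2. Put $\nu=\lfloor N_p/2\rfloor\ge8$ and $v_t^2=\frac1N\sum_ir_{i,t}^2$. We omit the index $t$ where it is clear.

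For a participant $i\notin F$, at least $\nu+1\ge N/4$ agents have norm at least $r_i$. Therefore

$$r_i\le2v\qquad\text{for all }i\in\mathcal P\setminus F. \tag{11}$$

**Step 1: the root mean square.** Let $Q=F\cup G$ and $\hat v^2=\frac1N\sum_i\|(Cx)_i\|^2$. Given $x$ and $\mathcal P$, the expectation of $\sum_{i\in Q}\|(Cx)_i\|^2$ over the matching is

$$\frac12\sum_{i\in Q}r_i^2+\frac1\nu\Big\langle\sum_{i\in F}x_i,\sum_{j\in G}x_j\Big\rangle\le\frac12\sum_{i\in Q}r_i^2+\frac1{4\nu}\Big\|\sum_{i\in Q}x_i\Big\|^2.$$

The set $\mathcal P\setminus Q$ contains at most the median participant. Hence $\sum_Qr_i^2\ge\frac12\sum_{\mathcal P}r_i^2$. By (11), $\|\sum_Qx_i\|^2\le2\|\sum_{\mathcal P}x_i\|^2+8v^2$.

Since $\mathcal P$ is uniform and $\sum_ix_i=0$,

$$\mathbb E_t\sum_{i\in\mathcal P}r_i^2=N_pv^2,\qquad\mathbb E_t\Big\|\sum_{i\in\mathcal P}x_i\Big\|^2=\frac{N_p(N-N_p)}{N-1}\,v^2\le N_pv^2.$$

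Combining these bounds gives

$$N\,\mathbb E_t\hat v^2\le\Big(N-\frac{N_p}4+\frac{2N_p+8}{4\nu}\Big)v^2\le\Big(\frac{7N}8+2\Big)v^2\le\frac{15}{16}Nv^2.$$

We always have $\hat v\le v$. So for $v>0$, the power series gives $\cosh(2\eta\hat v)-1\le(\hat v/v)^2(\cosh(2\eta v)-1)$. Also $v_{t+1}\le\hat v+1$ and $e^{2\eta}\le32/31$. Therefore

$$\mathbb E\cosh(2\eta v_{t+1})\le\tfrac{30}{31}\,\mathbb E\cosh(2\eta v_t)+\tfrac2{31}.$$

By (8), $[e^{2\eta v}]\le4$.

**Step 2: the far agents.** By (11), both members of the pair containing $i\in F$ have norm at most $r_i/2+v$ after averaging. An unmatched participant $i$ also satisfies $r_i\le r_i/2+v$. So for every $\lambda>0$,

$$\sum_{i\in\mathcal P}e^{\lambda\|(Cx)_i\|}\le2e^{\lambda v}\sum_{i\in\mathcal N}e^{\lambda r_i/2}.$$

Take $\lambda=3\Lambda/2$ and write $Y_t=Y_t(3\Lambda/4)$. For every $\delta>0$,

$$W_t(3\Lambda/4)\le W_t(3\Lambda/2)\le2e^{\eta v_t}Y_t^{1/2}\le\delta Y_t+\delta^{-1}e^{2\eta v_t}. \tag{12}$$

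Lemma 3(a) now gives

$$\mathbb EY_{t+1}\le\big(e^{-\eta/3}+e^\eta\delta\big)\,\mathbb EY_t+e^\eta\delta^{-1}\,\mathbb Ee^{2\eta v_t}.$$

Choose an absolute constant $\delta$ for which the first coefficient is below $1$. Then (8) and Step 1 give $[Y]=\mathcal O(1)$, and (12) gives $[W(3\Lambda/2)]=\mathcal O(1)$. Lemmas 3(b) and 2 yield $\Gamma\le\ell+\mathcal O(1)$. ∎
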